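# Sharp Stability Guarantees for Attributed Dynamic Network Embedding under Arbitrary Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform consistency of a dynamic network embedding allows any node at any time to be compared with any other. For attributed unfolded adjacency spectral embedding (AUASE), it has been proved for conditionally independent snapshots, with a mean of exactly low rank and a bounded number of covariates. We remove these three assumptions, allowing any joint distribution of the adjacency and covariate matrices. At the same time we improve the error bound by a factor $\rho^{1/2-o(1)}$, where $\rho$ is the sparsity factor. A matching lower bound shows exactly when dependence can destroy stability. In a regular stochastic block model with $n$ nodes and condition number $\kappa$, AUASE is uniformly consistent under every form of temporal dependence if and only if the average degree grows faster than $(\log n)^{1/4}\exp\sqrt{2\log\kappa\,\log n}$.

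## 1 Introduction

Spectral embedding of a dynamic network assigns a vector to every node at every time. Unfolded adjacency spectral embedding (UASE) [Jones and Rubin-Delanchy, 2020] does this stably, so that equal behaviour leads to equal positions up to noise [Gallagher et al., 2021]. Ceccherini et al. [2025] introduced AUASE to incorporate time-varying covariates. Their main theorem bounds its largest row-wise error over $n$ nodes, given $T$ snapshots, by
$$
O_{\mathbb P}\left(\frac{\log^{1/2}n}{T^{1/4}\rho^{1/2}n^{1/2}}\right).\tag{1}
$$

Techniques for row-wise bounds include deterministic decompositions [Cape et al., 2019], power iteration [Mitra, 2009] and leave-one-out arguments, both for single graphs [Abbe et al., 2020, Lei, 2019, Tang and Cape, 2025] and for multilayer networks [Xie, 2024, Corneck et al., 2026]. Dependence has been treated for edges correlated with their own past [Pantazis et al., 2022] and for autoregressions driven by an unobserved graph [Martin et al., 2026]. In a real network, however, edges and covariates may respond to the whole history. We know of no earlier result that determines the uniform error when the dependence between snapshots is left unspecified.

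We determine this error for AUASE, assuming a model only for each matrix separately. In the setting of (1), our bound is smaller by a factor $\rho^{1/2-o(1)}$. It also allows a mean of any rank and polynomially many covariates.

The bound contains a new factor $\kappa^h$. Here $\kappa$ compares the degree with the weakest retained singular value, and $h=\log n/\log(\rho n)$ is roughly the diameter of the network. Informally, each row of the embedding is a weighted sum of rows $j$ steps away, with total weight about $\kappa^j$. Independent errors tend to cancel in this sum, but dependent errors need not. We prove that the factor is necessary, already for two snapshots. This gives a threshold for uniform consistency at a degree larger than every power of $\log n$ and smaller than every power of $n$.

## 2 Theory & Methods

At each time $t\in[T]$ we observe a symmetric adjacency matrix $\mathbf A^{(t)}\in\{0,1\}^{n\times n}$ and covariates $\mathbf C^{(t)}\in\mathbb R^{n\times p}$. The embedding dimension $d$ is fixed, and all other parameters may depend on $n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row, and $x\lesssim y$ for $x=O(y)$. "With high probability" means with probability tending to one.

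### 2.1 Attributed Unfolded Adjacency Spectral Embedding

Given a weight $\alpha\in[0,1]$, the procedure of Ceccherini et al. [2025] forms
$$
\mathbf A_C^{(t)}=\begin{bmatrix}(1-\alpha)\mathbf A^{(t)}&\alpha\mathbf C^{(t)}\\ \alpha\mathbf C^{(t)\top}&\mathbf 0\end{bmatrix},\qquad \mathbf A_C=(\mathbf A_C^{(1)}\mid\cdots\mid\mathbf A_C^{(T)}).
$$
It computes the $d$-truncated SVD $\mathbf U_A\boldsymbol\Sigma_A\mathbf V_A^\top$ of $\mathbf A_C$ and splits $\mathbf V_A$ into $T$ blocks $\mathbf V_A^{(t)}$. The embedding $\hat{\mathbf Y}_A^{(t)}$ consists of the first $n$ rows of $\mathbf V_A^{(t)}\boldsymbol\Sigma_A^{1/2}$. We call these the node rows, and the other $p$ the attribute rows.

### 2.2 Attributed Dynamic Network Model

We condition on any latent positions throughout, so that all means are deterministic.

**Definition 1 (Marginal model).** For each $t$, the entries of $\mathbf A^{(t)}$ above the diagonal are independent $\mathrm{Bernoulli}(\mathbf P^{(t)}_{ij})$ variables, where $\mathbf P^{(t)}\in[0,1]^{n\times n}$ is symmetric. The matrix $\mathbf C^{(t)}$ has independent entries and mean $\mathbf D^{(t)}$. A *coupling* is any joint distribution of the $2T$ matrices with these marginals.

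The model of Ceccherini et al. [2025] corresponds to the independent coupling. Definition 1 also covers persistent edges, noisy covariates that are measured once and reused, and feedback between edges and covariates that preserves the marginals. No mixing is assumed, and the histories of different node pairs may be dependent.

Replacing $\mathbf A^{(t)},\mathbf C^{(t)}$ by $\mathbf P^{(t)},\mathbf D^{(t)}$ in Section 2.1 defines $\mathbf P_C^{(t)}$, $\mathbf P_C$, its $d$-truncated SVD $\mathbf U_P\boldsymbol\Sigma_P\mathbf V_P^\top$, and the noise-free embedding $\hat{\mathbf Y}_P^{(t)}$.

### 2.3 Theoretical Results

Let $\rho\in(0,1]$, $\Delta=\rho n$ and $r_\alpha(x,y)=(1-\alpha)x+\alpha y$. The scales of the signal and the noise, and their ratio, are
$$
L=r_\alpha\big(\Delta,\sqrt{\Delta p}\big),\qquad \eta=r_\alpha\big(\sqrt\Delta,\sqrt{\rho(n+p)}\big),\qquad \epsilon=\eta/L .
$$

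**Assumption 1 (Bounded means).** Uniformly, $\mathbf P^{(t)}_{ij}=O(\rho)$ and $|\mathbf D^{(t)}_{i\ell}|=O(\rho^{1/2})$. Every row of every $\mathbf P^{(t)}$ sums to at most $\Delta$.

**Assumption 2 (Singular value gap).** $\sigma_d(\mathbf P_C)-\sigma_{d+1}(\mathbf P_C)=\Omega(T^{1/2}L)$.

**Assumption 3 (Polynomial dimensions).** $p,T\le n^{O(1)}$.

**Assumption 4 (Network sparsity).** $\Delta=\omega(\log n)$ and $\epsilon=O(\log^{-1/2}n)$.

**Assumption 5 (Subexponential tails).** For a constant $\beta>0$ and all $x>0$,
$$\mathbb P\big(|\mathbf C^{(t)}_{i\ell}-\mathbf D^{(t)}_{i\ell}|>\rho^{1/2}x\big)\le2e^{-\beta x}.$$

Assumption 1 makes explicit the boundedness that Ceccherini et al. [2025] use to control the rows of $\mathbf P_C$. Its last part only normalises $\rho$. The second part of Assumption 4 follows from the first if $\alpha$ is bounded away from one or $p=\Omega(\log n)$.

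Their theorem assumes that $p=O(1)$ and that $\mathbf P_C$ has rank $d$, with singular values of order $T^{1/2}\Delta$. Since $\|\mathbf P_C\|\lesssim T^{1/2}L$, this forces $\alpha$ to be bounded away from one, so $L\asymp\Delta$ and $\eta\asymp\sqrt\Delta$. It is therefore a special case of Assumptions 2 and 3.

The relaxation matters. In that special case the attribute rows of $\mathbf P_C$ have spectral norm $o(T^{1/2}\Delta)$, so the node rows already have rank $d$ and span them. If $\alpha>0$, some matrix $\mathbf R$ then satisfies $(1-\alpha)\mathbf R\mathbf P^{(t)}=\alpha\mathbf D^{(t)\top}$ and $\mathbf R\mathbf D^{(t)}=\mathbf 0$, so $\mathbf R\mathbf P^{(t)}\mathbf R^\top=\mathbf 0$. For positive semidefinite $\mathbf P^{(t)}$ this forces $\mathbf D^{(t)}=\mathbf 0$.

Our main result is stated in terms of
$$
\kappa=\frac{(1-\alpha)T^{1/2}\Delta}{\sigma_d(\mathbf P_C)},\qquad h=\frac{\log n}{\log\Delta}.
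$$
Assumption 2 implies $\kappa=O(1)$.

**Theorem 1 (Uniform consistency).** *Under Assumptions 1–5, for every coupling there are random orthogonal matrices $\mathbf W=\mathbf W_n$ such that*
$$
\max_{t\in[T]}\big\|\hat{\mathbf Y}_A^{(t)}-\hat{\mathbf Y}_P^{(t)}\mathbf W\big\|_{2\to\infty}=O_{\mathbb P}\left(\frac{\eta\,\Gamma}{T^{1/4}L^{1/2}n^{1/2}}\right),\tag{2}
$$
*with constants that do not depend on the coupling. One may take:*

1. *$\Gamma=K^h\log^{1/2}\Delta$, for any constant $K>\max\{1,\limsup\kappa\}$;*
2. *$\Gamma=\kappa^h\log^{1/2}\Delta$, if $\liminf\kappa>1$ and $\log\Delta=\Omega(\log^{1/2}n)$;*
3. *$\Gamma=\log^{1/2}n$, if $\limsup\kappa<1$.*

Note that $K^h=K\rho^{-\log K/\log\Delta}$. In the setting of (1), the first case therefore gives
$$
O_{\mathbb P}\left(\frac{\rho^{-o(1)}\log^{1/2}\Delta}{T^{1/4}n^{1/2}}\right),\qquad\text{and}\qquad O_{\mathbb P}\left(\frac{\log^{1/2}n}{T^{1/4}n^{1/2}}\right)\ \text{ if }\Delta\ge n^{\Omega(1)}.
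$$
The noise-free rows there have norm $O(T^{-1/4}\rho^{1/2})$. Bound (1) falls below this scale only when $\Delta=\omega(\sqrt{n\log n})$. Bound (2) does so once $\Delta\ge\exp(C\sqrt{\log n})$, for a suitable constant $C$.

### 2.4 Stability Properties

Call the node/time pairs $(i,s)$ and $(j,t)$ *equivalent* if row $i$ of $\mathbf P_C^{(s)}$ equals row $j$ of $\mathbf P_C^{(t)}$. Pairs that are exchangeable in the sense of Ceccherini et al. [2025] are equivalent. The next lemma gives spatial stability ($s=t$) and temporal stability ($i=j$) for all such pairs at once.

**Lemma 1 (Uniform stability).** *Under Assumptions 1–5 and any coupling, the maximum of $\|(\hat{\mathbf Y}_A^{(s)})_i-(\hat{\mathbf Y}_A^{(t)})_j\|$ over all equivalent pairs satisfies the bound (2).*

### 2.5 Parameter Selection

The dimension $d$ may be chosen at any sufficiently large gap in the spectrum, and need not equal the rank.

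The weight $\alpha$ controls $\kappa$. For $\alpha=0$ we always have $\kappa\ge1$, but informative covariates can bring $\kappa$ below one. Suppose that $p=\Omega(\log n)$ and that $\mathbf D^{(t)}=\mathbf D$ has fixed rank $r$, with $\sigma_r(\mathbf D)=\Omega(\sqrt{\Delta p})$. Choose $d=2r$ and $\alpha$ with $\alpha\sigma_r(\mathbf D)\ge3(1-\alpha)\Delta$. By Weyl's inequality,
$$
T^{-1/2}\sigma_d(\mathbf P_C)\ge\alpha\sigma_r(\mathbf D)-(1-\alpha)\Delta,\qquad T^{-1/2}\sigma_{d+1}(\mathbf P_C)\le(1-\alpha)\Delta .
$$
Hence Assumption 2 holds and $\kappa\le1/2$. Theorem 1 then gives $\Gamma=\log^{1/2}n$ for every coupling and all $\Delta=\omega(\log n)$.

## 3 Comparisons and Examples

### 3.1 Comparison of Guarantees

Apart from (1), the closest results are the following.

- **Jones and Rubin-Delanchy [2020]:** the rate $(\log n/\Delta)^{1/2}$ for UASE, with conditionally independent layers and degrees above $n^{1/2}$.
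- **Xie [2024], Corneck et al. [2026]:** row-wise bounds for other multilayer embeddings. Their leave-one-out arguments use the independence of the noise at one node from the remaining noise, which Definition 1 does not provide.
- **Pantazis et al. [2022]:** consistency of omnibus embeddings for correlated graphs in which distinct node pairs remain independent.
- **Mitra [2009]:** an entrywise bound for the leading eigenvector of one Erdős–Rényi graph, which corresponds to $\kappa=1$. We take from this work the idea of applying the adjacency matrix about $h$ times.

We do not claim that Theorem 1 is sharp for the independent coupling when $\Delta=n^{o(1)}$. We now show that it is sharp over all couplings.

### 3.2 Block Model Example

**Definition 2 (Regular block model).** Let $\alpha=0$ and $\mathbf P^{(t)}=\mathbf P$ for all $t$, with no self-loops in the graphs. The nodes form blocks of size $\Omega(n)$, and $\mathbf P_{ij}$ depends only on the blocks of $i$ and $j$. All entries of $\mathbf P$ are $\Theta(\rho)$ and at most $1/2$, and all rows sum to $\Delta$. Finally, $d\ge2$, and $\sigma_d(\mathbf P)$ is at distance $\Omega(\Delta)$ from both $\sigma_{d-1}(\mathbf P)$ and $\sigma_{d+1}(\mathbf P)$.

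Here $\eta=L^{1/2}$, and $\kappa=\sigma_1(\mathbf P)/\sigma_d(\mathbf P)$ is bounded away from one. The simplest example has $d=2$ and two equal blocks, with edge probabilities $\rho(1+1/\kappa)$ within blocks and $\rho(1-1/\kappa)$ between them.

**Theorem 2 (Lower bound).** *Consider any regular block model with $T$ even and $\Delta\ge\log^4n$. There are a constant $c>0$ and a coupling under which, with high probability, some time $t$ and nodes $i,i'$ of the same block satisfy*
$$
\big\|(\hat{\mathbf Y}_A^{(t)})_i-(\hat{\mathbf Y}_A^{(t)})_{i'}\big\|\ge c\,\frac{\kappa^{h(1-2/\log\Delta)}\log^{1/2}\Delta}{T^{1/4}n^{1/2}}.
$$
*In particular, $\|\hat{\mathbf Y}_A^{(t)}-\hat{\mathbf Y}_P^{(t)}\mathbf W\|_{2\to\infty}$ is at least half this bound for every $d\times d$ matrix $\mathbf W$.*

If $\log\Delta=\Omega(\log^{1/2}n)$, then $h/\log\Delta=O(1)$, so Theorem 2 matches Theorem 1 and Lemma 1 up to a constant factor. For smaller degrees, both theorems have $\Gamma=\kappa^{(1+o(1))h}\log^{1/2}\Delta$.

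**Corollary 1 (Consistency threshold).** *In the setting of Theorem 2, let $\kappa$ be constant and $T\le n^{O(1)}$. The relative error*
$$
\min_{\mathbf W\in\mathbb O(d)}\max_{t\in[T]}\frac{\|\hat{\mathbf Y}_A^{(t)}-\hat{\mathbf Y}_P^{(t)}\mathbf W\|_{2\to\infty}}{\|\hat{\mathbf Y}_P^{(t)}\|_{2\to\infty}}
$$
*tends to zero in probability under every coupling if and only if $\Delta/\Delta_*\to\infty$, where*
$$
\Delta_*=(\log n)^{1/4}\exp\sqrt{2\log\kappa\,\log n}.
$$

## 4 Conclusion

AUASE satisfies a stronger uniform bound than was previously known, without independence over time, exact low rank or a bounded number of covariates. Dependence costs at most a constant factor at polynomial degrees, and it can destroy uniform consistency at degrees up to $\Delta_*$.

Our lower bound concerns AUASE itself, rather than all estimators, and uses a purpose-built coupling. It would be useful to know which natural network dynamics show the same amplification, and whether denoising each snapshot before unfolding prevents it.

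# Supplementary Material

Throughout, $n$ is sufficiently large. Besides Weyl's inequality and the Berry–Esseen theorem, we use three standard results.

- **Bernstein** [Boucheron et al., 2013, Theorem 2.10]. Let $X_l$ be independent and centred, with $\sum_l\mathbb E|X_l|^r\le r!\,s^2b^{r-2}/2$ for all integers $r\ge2$. Then $\mathbb P(|\sum_lX_l|>s\sqrt{2x}+bx)\le2e^{-x}$. Consequently $\|\sum_lX_l\|_{L^q}\lesssim s\sqrt q+bq$ for $q\ge2$.
- **Norm bound** [Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13]. Let $\mathbf X$ be a symmetric $N\times N$ matrix with independent centred entries on and above the diagonal. If $|\mathbf X_{ij}|\le b$ and $\max_i\sum_j\mathbb E\mathbf X_{ij}^2\le s^2$, then $\mathbb P(\|\mathbf X\|\ge Cs+x)\le Ne^{-cx^2/b^2}$ for universal $C,c>0$.
- **Davis–Kahan** [Yu et al., 2015, Theorem 2]. Let $\mathbf U,\mathbf U'$ contain the leading $d$ eigenvectors of symmetric matrices $\mathbf G,\mathbf G'$. If $g=\lambda_d(\mathbf G)-\lambda_{d+1}(\mathbf G)>0$, then $\|\mathbf U'-\mathbf U\mathbf W\|\le\sqrt{8d}\,\|\mathbf G'-\mathbf G\|/g$ for some orthogonal $\mathbf W$. The same holds for a single eigenvector, with $d=1$ and $g$ the distance from its eigenvalue to the rest of the spectrum.

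## A Proof of Theorem 1

Write $\mathbf E_t=\mathbf A_C^{(t)}-\mathbf P_C^{(t)}$, $\boldsymbol\Lambda_A=T^{-1/2}\boldsymbol\Sigma_A$ and $\mathbf V_{A,t}=T^{1/2}\mathbf V_A^{(t)}$. Define $\boldsymbol\Lambda_P$ and $\mathbf V_{P,t}$ in the same way. Whatever the rank,
$$
\mathbf V_{A,t}\boldsymbol\Lambda_A=\mathbf A_C^{(t)}\mathbf U_A,\qquad \mathbf U_A\boldsymbol\Lambda_A=\frac1T\sum_t\mathbf A_C^{(t)}\mathbf V_{A,t},\tag{3}
$$
and the same identities hold for $\mathbf P_C$. Note that $\eta\ge\sqrt\Delta$.

**Proposition 1.** *There is a constant $C_0\ge1$ such that, on an event $\mathcal E$ of high probability, the following hold for all $t$:*

1. *$\|\mathbf A^{(t)}-\mathbf P^{(t)}\|\le\mu:=C_0\sqrt\Delta$;*
2. *every row of $\mathbf A^{(t)}$ sums to at most $\Delta_+:=\Delta+C_0\sqrt{\Delta\log n}$;*
3. *$\|\mathbf E_t\|\lesssim\eta$.*

*Proof.* The diagonal contributes at most one in the first two statements. For fixed $t$, they follow from the norm bound and Bernstein's inequality with $s^2=\Delta$ and $b=1$. The failure probability is below any prescribed power of $1/n$ if $C_0$ is large.

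Next, truncate the entries of $\mathbf C^{(t)}-\mathbf D^{(t)}$ at $\rho^{1/2}\log^2n$. With probability $1-n^{-\omega(1)}$ no entry changes, and recentring moves each entry by $\rho^{1/2}n^{-\omega(1)}$. The norm bound for the symmetric dilation gives
$$
\|\mathbf C^{(t)}-\mathbf D^{(t)}\|\lesssim\rho^{1/2}\big(\sqrt{n+p}+\log^3n\big)\lesssim\sqrt{\rho(n+p)}
$$
with probability $1-n^{-\omega(1)}$. A union bound over the $2T$ matrices, which is valid for every coupling, finishes the proof. ∎

**Proposition 2.** *We have $\|\mathbf P_C^{(t)}\|\lesssim L$ and $\|\mathbf V_{P,t}\|\lesssim1$, and the diagonal entries of $\boldsymbol\Lambda_P$ are $\Theta(L)$. In both $\mathbf U_P$ and $\mathbf V_{P,t}$, node rows have norm $O(n^{-1/2})$ and attribute rows have norm $O(\epsilon)$.*

*Proof.* By Assumption 1, $\|\mathbf P^{(t)}\|\le\Delta$ and $\|\mathbf D^{(t)}\|\lesssim\sqrt{\Delta p}$. With Assumption 2 and the noise-free version of (3), this gives the first sentence. Node rows of $\mathbf P_C^{(t)}$ have norm $O(L/\sqrt n)$, and attribute rows have norm $O(\sqrt\Delta)=O(\eta)$. Applying the noise-free version of (3) row by row gives the second. ∎

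**Proposition 3.** *On $\mathcal E$ we have $\|\boldsymbol\Lambda_A-\boldsymbol\Lambda_P\|\lesssim\eta$, and there is an orthogonal $\mathbf W$ such that:*

1. *$\|\mathbf U_A-\mathbf U_P\mathbf W\|\lesssim\epsilon$;*
2. *$\|\mathbf W\boldsymbol\Lambda_A^s-\boldsymbol\Lambda_P^s\mathbf W\|\lesssim L^s\epsilon$ for $s\in\{-1,\frac12,1,2\}$;*
3. *$\max_t\|\mathbf V_{A,t}-\mathbf V_{P,t}\mathbf W\|\lesssim\epsilon$.*

*Proof.* The first claim is Weyl's inequality. Since $\epsilon\to0$, the diagonal entries of $\boldsymbol\Lambda_A$ are also $\Theta(L)$.

The matrices $\mathbf G_A=T^{-1}\sum_t(\mathbf A_C^{(t)})^2$ and $\mathbf G_P=T^{-1}\sum_t(\mathbf P_C^{(t)})^2$ differ by $O(L^2\epsilon)$ in norm, and the $d$th eigengap of $\mathbf G_P$ is $\Omega(L^2)$. Davis–Kahan gives part 1.

It follows that $\boldsymbol\Lambda_A^2=\mathbf U_A^\top\mathbf G_A\mathbf U_A$ is within $O(L^2\epsilon)$ of $\mathbf W^\top\boldsymbol\Lambda_P^2\mathbf W$, which is part 2 for $s=2$. The $(i,j)$ entry of the matrix in part 2 is $\mathbf W_{ij}\big((\boldsymbol\Lambda_A)_{jj}^s-(\boldsymbol\Lambda_P)_{ii}^s\big)$, so the mean value theorem gives the other values of $s$.

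Part 3 follows from
$$
\mathbf V_{A,t}-\mathbf V_{P,t}\mathbf W=\mathbf E_t\mathbf U_A\boldsymbol\Lambda_A^{-1}+\mathbf P_C^{(t)}(\mathbf U_A-\mathbf U_P\mathbf W)\boldsymbol\Lambda_A^{-1}+\mathbf P_C^{(t)}\mathbf U_P(\mathbf W\boldsymbol\Lambda_A^{-1}-\boldsymbol\Lambda_P^{-1}\mathbf W).\qquad∎
$$

**Proposition 4.** *For $i\in[n]$ let*
$$
\omega_{t,i}=1+\frac{\sqrt n}{\eta}\Big(\|(\mathbf E_t\mathbf U_P)_i\|+\|(\mathbf E_t\mathbf V_{P,t})_i\|+\alpha\epsilon\|\mathbf C_i^{(t)}\|\Big).
$$
*Then $\|\omega_{t,i}\|_{L^q}\lesssim\sqrt q$, uniformly in $t$, $i$ and $2\le q\le2\log n$.*

*Proof.* Let $f$ be a column of $\mathbf U_P$ or $\mathbf V_{P,t}$. Then $(\mathbf E_tf)_i$ consists of a sum over edges, a sum over covariates and a diagonal term of size $O(n^{-1/2})$. Apply Bernstein's inequality to each sum separately. By Proposition 2 and Assumption 4,
$$
\|(\mathbf E_tf)_i\|_{L^q}\lesssim\sqrt{q\rho}+qn^{-1/2}+q\epsilon\sqrt\rho\lesssim\sqrt{q\rho}\le\sqrt q\,\eta/\sqrt n .
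$$

If $\varsigma$ is uniform on $\{\pm1\}^p$, then $\|x\|^q\le\mathbb E_\varsigma|\langle x,\varsigma\rangle|^q$ for every $x$. Take $x=\mathbf C_i^{(t)}-\mathbf D_i^{(t)}$ and apply Bernstein's inequality for each fixed $\varsigma$. Together with Assumption 1, this bounds the $L^q$ norm of $\|\mathbf C_i^{(t)}\|$ by $O(\sqrt{q\rho p}+q\sqrt\rho)$. Finally, $\alpha\epsilon\sqrt{\rho p}\le\eta/\sqrt n$ and $\epsilon\sqrt q\lesssim1$. ∎

The next proposition takes the place of a leave-one-out argument. Set
$$
\nu=\Delta/C_0^2,\qquad m=\lceil\log n/\log\nu\rceil,\qquad q_j=(m-j)\log\nu .
$$
Then $m=h+O(1+h/\log\Delta)$, $q_0\ge\log n$, and $2\le q_j\le2\log n$ for $0\le j<m$.

**Proposition 5.** *On $\mathcal E$, let $b$ be a row of any product $\mathbf A^{(t_1)}\cdots\mathbf A^{(t_j)}$. If $j=m$, then $\|b\|\lesssim\Delta_+^m/\sqrt n$. If $j<m$, then for every non-negative $f\in\mathbb R^n$,*
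$$
\sum_ib_if_i\lesssim\Delta_+^j\Big(\frac1n\sum_if_i^{q_j}\Big)^{1/q_j}.
$$
*The constants do not depend on $j$.*

*Proof.* Clearly $\|b\|_1\le\Delta_+^j$. The rows of $\mathbf P^{(t)}$ have norm at most $C_1\Delta/\sqrt n$ for a constant $C_1$, so
$$
\|b\mathbf A^{(t)}\|\le\mu\|b\|+C_1\Delta\|b\|_1/\sqrt n .
$$
Since $2\mu\le\Delta_+$, induction gives $\|b\|\le\mu^j+2C_1\Delta_+^j/\sqrt n$. Now $\mu/\Delta_+\le\nu^{-1/2}$ and $\nu^m\ge n$, so for $j\le m$,
$$
\|b\|\lesssim\Delta_+^j\,\nu^{(m-j)/2}/\sqrt n .
$$
This proves the first claim. For $j<m$ and $q=q_j$, Hölder's inequality gives
$$
\sum_ib_if_i\le\|b\|_1^{1-2/q}\|b\|^{2/q}\|f\|_q\lesssim\Delta_+^j\,\nu^{(m-j)/q}n^{-1/q}\|f\|_q,
$$
and $\nu^{(m-j)/q}=e$. ∎

**Proof of Theorem 1.** Work on $\mathcal E$. Let $\mathbf x$ and $\mathbf y_t$ consist of the node rows of $\mathbf U_A-\mathbf U_P\mathbf W$ and $\mathbf V_{A,t}-\mathbf V_{P,t}\mathbf W$. With $\mathbf R=\boldsymbol\Lambda_P\mathbf W-\mathbf W\boldsymbol\Lambda_A$, the identities (3) give
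$$
\begin{aligned}
(\mathbf V_{A,t}-\mathbf V_{P,t}\mathbf W)\boldsymbol\Lambda_A&=\mathbf A_C^{(t)}(\mathbf U_A-\mathbf U_P\mathbf W)+\mathbf E_t\mathbf U_P\mathbf W+\mathbf V_{P,t}\mathbf R,\\
(\mathbf U_A-\mathbf U_P\mathbf W)\boldsymbol\Lambda_A&=\frac1T\sum_t\Big[\mathbf A_C^{(t)}(\mathbf V_{A,t}-\mathbf V_{P,t}\mathbf W)+\mathbf E_t\mathbf V_{P,t}\mathbf W+\mathbf U_P\mathbf R\Big].
\end{aligned}
$$
Restrict to node rows and separate out the adjacency block of $\mathbf A_C^{(t)}$. This yields
$$
\mathbf y_t\boldsymbol\Lambda_A=(1-\alpha)\mathbf A^{(t)}\mathbf x+\boldsymbol\xi_t,\qquad
\mathbf x\boldsymbol\Lambda_A=\frac1T\sum_t\big[(1-\alpha)\mathbf A^{(t)}\mathbf y_t+\boldsymbol\zeta_t\big].\tag{4}
$$
By Propositions 2 and 3, the covariate block contributes $O(\alpha\epsilon\|\mathbf C_i^{(t)}\|)$ to row $i$ of $\boldsymbol\xi_t$ or $\boldsymbol\zeta_t$, and the term in $\mathbf R$ contributes $O(\eta/\sqrt n)$. Hence
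$$
\|(\boldsymbol\xi_t)_i\|+\|(\boldsymbol\zeta_t)_i\|\lesssim\eta\,\omega_{t,i}/\sqrt n.\tag{5}
$$

Let $\mathcal N_j(\mathbf X)$ be the maximum of $\|\mathbf A^{(t_1)}\cdots\mathbf A^{(t_j)}\mathbf X\|_{2\to\infty}$ over $t_1,\dots,t_j$, which is a seminorm. Define
$$
e_0=\max_t\|\mathbf y_t\|_{2\to\infty},\qquad e_j=\mathcal N_j(\mathbf x)\ \ (j\text{ odd}),\qquad e_j=\frac1T\sum_t\mathcal N_j(\mathbf y_t)\ \ (j\ge2\text{ even}).
$$
Also define $M_0=\max_{t,i}\omega_{t,i}$, $M_m=1$, and
$$
M_j=\frac1T\sum_t\Big(\frac1n\sum_i\omega_{t,i}^{q_j}\Big)^{1/q_j}\qquad(0<j<m).
$$
Let $\lambda=(\boldsymbol\Lambda_A)_{dd}$. Apply $\mathcal N_j$ to (4), and use (5) and Proposition 5. For a constant $C$ and all $0\le j<m$,
$$
e_j\le\frac{1-\alpha}{\lambda}\,e_{j+1}+C\epsilon n^{-1/2}\Delta_+^jM_j .
$$
Propositions 3 and 5 give $e_m\lesssim\epsilon n^{-1/2}\Delta_+^m$. Moreover, $(1-\alpha)\Delta_+/\lambda$ is at most a deterministic number
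$$
\kappa_+=\kappa\big(1+O(\epsilon+\sqrt{\log n/\Delta})\big).
$$
Iterating, we find that on $\mathcal E$,
$$
e_0\lesssim\epsilon n^{-1/2}\sum_{j=0}^m\kappa_+^jM_j .
$$

Proposition 4 and Jensen's inequality give $\mathbb EM_j\lesssim\sqrt{q_j}$ for $0<j<m$. They also give $\mathbb EM_0\lesssim(nT)^{1/q_0}\sqrt{q_0}\lesssim\sqrt{q_0}$. These bounds hold for every coupling. By Markov's inequality,
$$
e_0=O_{\mathbb P}(\epsilon n^{-1/2}\Gamma_*),\qquad\Gamma_*=\log^{1/2}\Delta\,\sum_{j=0}^m\kappa_+^j\sqrt{m-j+1}.
$$
Now
$$
\hat{\mathbf Y}_A^{(t)}-\hat{\mathbf Y}_P^{(t)}\mathbf W=T^{-1/4}\Big[\mathbf y_t\boldsymbol\Lambda_A^{1/2}+(\mathbf V_{P,t})_{1:n}\big(\mathbf W\boldsymbol\Lambda_A^{1/2}-\boldsymbol\Lambda_P^{1/2}\mathbf W\big)\Big],
$$
so Propositions 2 and 3 give (2) with $\Gamma_*$ in place of $\Gamma$. It remains to bound $\Gamma_*$ in the three cases.

1. Fix $K_1$ with $\max\{1,\limsup\kappa\}<K_1<K$. Then $\Gamma_*\lesssim K_1^m\log^{1/2}\Delta$. Also $K_1^m\lesssim K^h$, because $m\le(1+o(1))h+1$.
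2. Here $m=h+O(1)=O(\log^{1/2}n)$, so $m(\epsilon+\sqrt{\log n/\Delta})=O(1)$. Thus $\Gamma_*\lesssim\kappa_+^m\log^{1/2}\Delta\lesssim\kappa^h\log^{1/2}\Delta$.
3. Here $\kappa_+$ is at most a constant less than one, so $\Gamma_*\lesssim\sqrt{m\log\Delta}\lesssim\log^{1/2}n$. ∎

## B Proof of Lemma 1

The matrix $\hat{\mathbf Y}_P^{(t)}$ consists of the node rows of $\mathbf P_C^{(t)}\mathbf U_P\boldsymbol\Sigma_P^{-1/2}$. Equivalent pairs therefore have equal noise-free embeddings. The claim follows from Theorem 1 and the triangle inequality. ∎

## C Proof of Theorem 2

We start from two independent graphs and relabel the second within blocks. The relabelling places large errors of a common sign on nodes at distance $k$ from a root. We show that these errors add up at the root, and then restore the marginals by a random relabelling of both graphs.

Let $\mathbf G_1,\mathbf G_2$ be independent graphs with edge probabilities $\mathbf P$. Let $u,v$ be the $d$th left and right unit singular vectors of $\mathbf P$. Then $u=\pm v$, and $v$ is constant on blocks, so $\|v\|_\infty\lesssim n^{-1/2}$. Write $\mathbf E=\mathbf G_2-\mathbf P$ and $\chi=\mathbf Ev$.

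**Proposition 6.** *There is a constant $c_1>0$ such that, with $\theta=c_1\sqrt{\rho\log\Delta}$, the following hold with high probability:*

1. *for $a=1,2$, we have $\|\mathbf G_a-\mathbf P\|\lesssim\sqrt\Delta$, and all degrees of $\mathbf G_a$ lie between $\Delta-O(\sqrt{\Delta\log n})$ and $\Delta_+$;*
2. *$\|\chi\|_\infty\lesssim\sqrt{\rho\log n}$;*
3. *each block has at least $n\Delta^{-1/4}$ nodes with $\chi_j\ge\theta$, and at least $n\Delta^{-1/4}$ with $\chi_j\le-\theta$.*

*Proof.* Parts 1 and 2 follow from Proposition 1 and Bernstein's inequality.

Up to a shift of $O(n^{-1/2})$, $\chi_j$ is a sum of independent centred terms of size $O(n^{-1/2})$, with total variance $s_j^2\asymp\rho$. By Berry–Esseen, its distribution function is within $O(\Delta^{-1/2})$ of that of a centred Gaussian with variance $s_j^2$. This remains true conditionally on any one edge, since fixing an edge changes $\chi_j$ by $O(n^{-1/2})$.

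Choose $c_1$ so that $\theta\le\frac12s_j\sqrt{\log\Delta}$ for all $j$. Then $\mathbb P(\chi_j\ge\theta)\ge\Delta^{-1/5}$. For $j\ne l$, the events $\{\chi_j\ge\theta\}$ and $\{\chi_l\ge\theta\}$ are independent given $(\mathbf G_2)_{jl}$, and that variable changes each probability by $O(\Delta^{-1/2})$. Their covariance is therefore $O(\rho/\Delta)=O(1/n)$.

The count in a block thus has mean $\Omega(n\Delta^{-1/5})$ and variance $O(n)$, and Chebyshev's inequality applies. The lower tail is treated in the same way. ∎

Until the final step we work on this event. On the set of *vertices* $[n]\times\{0,1,2\}$, define
$$
\mathbf H=\begin{bmatrix}\mathbf 0&\mathbf G_1&\mathbf G_2\\\mathbf G_1&\mathbf 0&\mathbf 0\\\mathbf G_2&\mathbf 0&\mathbf 0\end{bmatrix}.
$$
Let $\bar{\mathbf H}$ be the same matrix with $\mathbf P$ in place of both graphs. Its $d$th largest eigenvalue is $\bar\sigma=\sqrt2\Delta/\kappa$, with unit eigenvector $\bar z=(u/\sqrt2,v/2,v/2)$.

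For a block-preserving permutation matrix $\boldsymbol\Pi$, let $\tilde{\mathbf H}$ be $\mathbf H$ with $\mathbf G_2$ replaced by $\tilde{\mathbf G}_2=\boldsymbol\Pi\mathbf G_2\boldsymbol\Pi^\top$. Both $\mathbf H$ and $\tilde{\mathbf H}$ are within $O(\sqrt\Delta)$ of $\bar{\mathbf H}$. Their $d$th eigenvalues $\sigma,\tilde\sigma$ are therefore $\bar\sigma+O(\sqrt\Delta)$, at distance $\Omega(\Delta)$ from all other eigenvalues. With suitable signs, the corresponding unit eigenvectors $z,\tilde z$ are within $O(\Delta^{-1/2})$ of $\bar z$.

The entries of $\bar{\mathbf H}$ are $O(\rho)$, and those of $\bar z$ are $O(n^{-1/2})$. So for any set $R$ of at most $n/\Delta$ vertices,
$$
\|\mathbf H_{R,\cdot}\|+\|\tilde{\mathbf H}_{R,\cdot}\|\lesssim\sqrt\Delta,\qquad\|z_R\|\lesssim\Delta^{-1/2}.\tag{6}
$$

Write $z-\bar z=(y_0,y_1,y_2)$. Call node $j$ *good* if
$$
\sum_{a\in\{0,2\}}\big[(\mathbf Ey_a)_j^2+\Delta(y_a)_j^2\big]\le\rho,
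$$
and *bad* otherwise. The left side sums over $j$ to $O(1)$, so there are $O(n/\Delta)$ bad nodes.

**Proposition 7.** *Let $\boldsymbol\Pi$ be a product of disjoint transpositions within blocks, moving a set $Q$ of good nodes. Put $\gamma=\sqrt{\rho|Q|}$ and $g_0=(\tilde{\mathbf H}-\mathbf H)\bar z$. Then:*

1. *$g_0=\big(\tfrac12(\boldsymbol\Pi-\mathbf I)\chi,\ 0,\ \pm\tfrac1{\sqrt2}(\boldsymbol\Pi-\mathbf I)\chi\big)$;*
2. *$|\tilde\sigma-\sigma|+\Delta\|\tilde z-z\|\lesssim\gamma\sqrt{\log n}$;*
3. *$\|(\tilde\sigma(\tilde z-z)-g_0)_R\|\lesssim\gamma$ whenever $|R|\le n/\Delta$.*

*Proof.* Since $\boldsymbol\Pi=\boldsymbol\Pi^\top$ and $\boldsymbol\Pi\mathbf P\boldsymbol\Pi=\mathbf P$,
$$
\tilde{\mathbf G}_2-\mathbf G_2=(\boldsymbol\Pi-\mathbf I)\mathbf E+\boldsymbol\Pi\mathbf E(\boldsymbol\Pi-\mathbf I).
$$
Part 1 follows because $\boldsymbol\Pi v=v$. For $a\in\{0,2\}$, the same identity gives
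$$
\|(\tilde{\mathbf G}_2-\mathbf G_2)y_a\|\le2\|(\mathbf Ey_a)_Q\|+2\|\mathbf E\|\,\|(y_a)_Q\|\lesssim\gamma .
$$
Hence $g=(\tilde{\mathbf H}-\mathbf H)z$ satisfies $\|g-g_0\|\lesssim\gamma$. By Proposition 6, $\|g\|\lesssim\gamma\sqrt{\log n}$.

Now $(\tilde{\mathbf H}-\sigma\mathbf I)z=g$ and $\langle z,\tilde z\rangle=1-o(1)$. Projecting this equation onto $\tilde z$ gives $|\tilde\sigma-\sigma|\lesssim\|g\|$. Projecting onto the orthogonal complement gives $\Delta\|\tilde z-z\|\lesssim\|g\|$. This proves part 2.

Finally,
$$
\tilde\sigma(\tilde z-z)-g=\tilde{\mathbf H}(\tilde z-z)+(\sigma-\tilde\sigma)z .
$$
By (6), the right side restricted to $R$ has norm $O(\|g\|\Delta^{-1/2})=O(\gamma)$, which proves part 3. ∎

Let $k$ be the largest positive odd integer with $(3\Delta)^{k+2}\le n$, or $k=0$ if there is none. Then
$$
h(1-2/\log\Delta)-4\le k\le h,\qquad k\log n/\sqrt\Delta\to0.\tag{7}
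$$
Put $N=(\sqrt2\Delta)^k$, so that $N\bar\sigma^{-k}=\kappa^k$. The next two propositions concern the case $k\ge1$.

Give the edges of $\mathbf G_a$ colour $a$, and choose an independent uniform root $i_0\in[n]$. Explore breadth-first to depth $k$. For each node of depth less than $k$ in turn, and for each colour in turn, query its pairs with the currently undiscovered nodes. Each edge found creates a child of that colour.

Let $\mathcal B$ be the set of discovered nodes. Call a coloured edge inside $\mathcal B$ *surplus* if it is not in the exploration tree. Let $J_0$ consist of the nodes of depth $k$ whose tree path from $i_0$ has colours $a_1,\dots,a_k$ with
$$
a_1=a_k=1,\qquad a_{2r}=a_{2r+1}\quad\big(1\le r\le(k-1)/2\big).
$$
For $j\in J_0$, this path gives a walk of length $k$ in $\mathbf H$ from $x_0=(i_0,1)$ to $(j,0)$.

**Proposition 8.** *With high probability, $|\mathcal B|\le n/\Delta^2$ and each node meets at most $\log n$ surplus edges. Moreover, there is a set $J\subseteq J_0$ with $|J|\asymp N$ whose nodes are good and meet no surplus edge, and on which $\chi$ is either everywhere non-negative or everywhere non-positive.*

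*Proof.* The degree bound gives $|\mathcal B|\le(3\Delta)^k\le n/\Delta^2$. Condition on any outcome of the exploration with $|\mathcal B|\le n/\Delta^2$. Surplus edges come from unqueried coloured pairs, which remain independent with their original probabilities.

The number of surplus edges at a given node thus has conditional mean at most $C/\Delta$, and exceeds $\log n$ with probability at most $(C/\Delta)^{\log n}$. A union bound proves the first sentence. Markov's inequality shows that, with high probability, only $o(|J_0|)$ nodes of $J_0$ meet a surplus edge.

Each node of depth less than $k$ now has $\Delta+O(\sqrt{\Delta\log n})$ children of each colour. There are $\Theta(2^{k/2})$ admissible colour sequences, so $|J_0|\asymp N$ by (7).

Finally, fix graphs satisfying Proposition 6 and average over the root. Reversing paths shows that a given node lies in $J_0$ for at most $2^{k/2}\Delta_+^k=O(N)$ roots. The expected number of bad nodes in $J_0$ is therefore $O(N/\Delta)$, so with high probability there are $o(N)$. Discard both kinds of exceptional node and keep the more common sign of $\chi$. ∎

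A vertex $(i,a)$ inherits the depth of $i$. Let $S$ be the set of vertices of depth less than $k$, and $R$ the set of depth $k$. Write $\delta_{x_0}$ for the indicator vector of $x_0$, and define
$$
w(s)=\mathbf H_{RS}(s\mathbf I-\mathbf H_{SS})^{-1}\delta_{x_0}.
$$

**Proposition 9.** *On the event of Proposition 8, for $s=\bar\sigma+O(\sqrt\Delta)$, the vector $w(s)$ is non-negative. For $j\in J$, its entry at $(j,0)$ is $\Omega(\bar\sigma^{-k})$ and its entry at $(j,2)$ is zero. Moreover,*
$$
\|w(s)\|\lesssim\bar\sigma^{-k}\sqrt N,\qquad\|w'(s)\|\lesssim k\Delta^{-1}\bar\sigma^{-k}\sqrt N .
$$

*Proof.* Let $\mathbf H_0$ be the restriction of $\mathbf H$ to $S\cup R$. By (6), $\|\mathbf H_0\|\lesssim\sqrt\Delta$. Hence
$$
w(s)=\sum_{r\ge0}s^{-k-r}w_r,
$$
where $w_r$ counts the walks of length $k+r$ from $x_0$ that stay in $S$ until their last step. By (7), $s^{-k}=(1+o(1))\bar\sigma^{-k}$. For $j\in J$, the tree path gives $w_0(j,0)\ge1$. The only edge from $j$ into $\mathcal B$ has colour 1, so $(j,2)$ has no neighbour in $S$. This proves the claims about entries.

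Let $\mathbf F$ keep the entries of $\mathbf H_0$ whose row has depth one greater than their column. The part of $\mathbf F$ coming from tree edges has at most one non-zero entry per row, so its columns are orthogonal. Column $(i,a)$ of this part has at most $\Delta_+$ ones if $a\ne0$, and at most $2\Delta_+$ if $a=0$. The surplus part has row and column sums at most $\log n$, and hence norm at most $\log n$.

Put $b=\sqrt{\Delta_+}+\log n$. Then $\mathbf F$ has norm at most $b$ on vectors supported on $[n]\times\{1,2\}$, and at most $\sqrt2b$ on vectors supported on $[n]\times\{0\}$.

Every walk counted by $w_r$ increases its depth in at least $k$ steps. So $w_r$ is bounded entrywise by a sum of $\binom{k+r}{r}\le(k+1)^r$ vectors, each obtained from $\delta_{x_0}$ by applying $\mathbf F$ $k$ times and $\mathbf H_0$ $r$ times in some order. Only the even-numbered steps start from $[n]\times\{0\}$. Using (7) again,
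$$
\|w_r\|\le(k+1)^r\,2^{(k+r)/4}\,b^k\,\|\mathbf H_0\|^r\lesssim\sqrt N\,(Ck\sqrt\Delta)^r
$$
for a constant $C$. Since $k\sqrt\Delta/s\to0$, summing the series and its derivative gives the norm bounds. ∎

**Proof of Theorem 2.** We first find, with high probability, a permutation as in Proposition 7 with $|Q|\le n/\Delta$, and a vertex $x=(i,a)$ with $a\in\{1,2\}$, such that
$$
|\tilde z(x)-z(x)|\gtrsim\kappa^k\theta/\Delta.\tag{8}
$$

Suppose $k=0$. By Proposition 6 there are good nodes $j,j'$ in one block with $\chi_j\le-\theta$ and $\chi_{j'}\ge\theta$. Swap them and take $x=(j,2)$. Then $|g_0(x)|\ge\sqrt2\theta$, while $\gamma=\sqrt{2\rho}=o(\theta)$. Part 3 of Proposition 7, applied to $\{x\}$, gives (8).

Suppose $k\ge1$. Pair each $j\in J$ with a distinct good node $j'\notin\mathcal B$ of the same block, so that the differences $\chi_{j'}-\chi_j$ have a common sign and absolute value at least $\theta$. This is possible because each block has at least $n\Delta^{-1/4}$ candidates, of which only $O(n/\Delta)$ are bad, in $\mathcal B$ or already used. Let $\boldsymbol\Pi$ swap these pairs. Then $|Q|\le2|\mathcal B|\le n/\Delta$ and $\gamma\asymp\sqrt{\rho N}$.

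This permutation fixes every node of depth less than $k$, and every $\mathbf G_2$-neighbour of such a node. The rows of $\mathbf H$ and $\tilde{\mathbf H}$ indexed by $S$ therefore agree, and they are supported on $S\cup R$. Solving the two eigenvector equations on $S$ gives
$$
z(x_0)=\langle w(\sigma),z_R\rangle,\qquad\tilde z(x_0)=\langle w(\tilde\sigma),\tilde z_R\rangle .
$$
Consequently,
$$
\tilde\sigma\big(\tilde z(x_0)-z(x_0)\big)=\langle w(\tilde\sigma),(g_0)_R\rangle+\big\langle w(\tilde\sigma),(\tilde\sigma(\tilde z-z)-g_0)_R\big\rangle+\tilde\sigma\langle w(\tilde\sigma)-w(\sigma),z_R\rangle .
$$
We bound these terms using (6), (7) and Propositions 7 and 9.

- The vector $(g_0)_R$ is supported on $J\times\{0,2\}$. Only $J\times\{0\}$ contributes to the first term, and all contributions have the same sign. Its absolute value is $\Omega(N\bar\sigma^{-k}\theta)=\Omega(\kappa^k\theta)$.
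- The second term is $O(\bar\sigma^{-k}\sqrt N\gamma)=O(\kappa^k\sqrt\rho)$.
- The third term is $O\big(k\bar\sigma^{-k}\sqrt N\gamma\sqrt{\log n/\Delta}\big)=o(\kappa^k\sqrt\rho)$.

Since $\theta/\sqrt\rho\to\infty$, we obtain (8) with $x=x_0$.

In either case, the block of $i$ has $\Omega(n)$ nodes. Some $x'=(i',a)$, with $i'$ in that block, therefore satisfies
$$
|\tilde z(x')-z(x')|\lesssim\frac{\|\tilde z-z\|}{\sqrt n}\lesssim\frac{\sqrt\rho}{\Delta}\sqrt{\frac{|Q|\log n}{n}}=o(\theta/\Delta).
$$
Together with (8), this shows that
$$
\max\big\{|z(x)-z(x')|,\ |\tilde z(x)-\tilde z(x')|\big\}\gtrsim\kappa^k\theta/\Delta.\tag{9}
$$

We now define the coupling. Let $\boldsymbol\Pi_*=\boldsymbol\Pi$ if the construction succeeds and $\tilde z$ attains the maximum in (9). Otherwise let $\boldsymbol\Pi_*=\mathbf I$. Take an independent uniform block-preserving permutation $\boldsymbol\Psi$, and set
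$$
\mathbf A^{(t)}=\begin{cases}\boldsymbol\Psi\mathbf G_1\boldsymbol\Psi^\top,&t\le T/2,\\ \boldsymbol\Psi\boldsymbol\Pi_*\mathbf G_2\boldsymbol\Pi_*^\top\boldsymbol\Psi^\top,&t>T/2.\end{cases}
$$
Given $(\mathbf G_1,\mathbf G_2,i_0)$, each of $\boldsymbol\Psi$ and $\boldsymbol\Psi\boldsymbol\Pi_*$ is uniform on the group of block-preserving permutations. The block model is invariant under this group, so every snapshot has exactly the required marginal distribution.

Let $(\sigma_*,z_*)$ be the eigenpair corresponding to $\boldsymbol\Pi_*$. Up to a global sign and the relabelling $\boldsymbol\Psi$, the $d$th embedding coordinate of node $i$ in the $a$th half of the snapshots is
$$
2^{3/4}T^{-1/4}\sigma_*^{1/2}z_*(i,a).
$$
By (9), two nodes of one block differ in this coordinate by $\Omega(\kappa^kT^{-1/4}n^{-1/2}\log^{1/2}\Delta)$. The first claim now follows from (7). The second follows because the rows of $\hat{\mathbf Y}_P^{(t)}\mathbf W$ are constant on blocks. ∎

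## D Proof of Corollary 1

In a regular block model, $\|\hat{\mathbf Y}_P^{(t)}\|_{2\to\infty}\asymp T^{-1/4}\rho^{1/2}$. Put $x=\log\Delta$ and $s=\sqrt{2\log\kappa\,\log n}$, so that $\kappa^h=e^{s^2/(2x)}$. Define
$$
\psi_+(x)=\frac{s^2}{x}-x+\log x,\qquad\psi_-(x)=\psi_+(x)-\frac{2s^2}{x^2}.
$$
For $x\ge s$, the second case of Theorem 1 bounds the relative error by $O_{\mathbb P}(e^{\psi_+(x)/2})$ under every coupling. Theorem 2 provides a coupling under which it is $\Omega(e^{\psi_-(x)/2})$ with high probability.

Both functions decrease for $x\ge4$. For fixed $a\in\mathbb R$, their values at $x=s+\frac12\log s+a$ are $-2a+o(1)$ and $-2a-2+o(1)$ respectively. Also $\log\Delta_*=s+\frac12\log s+O(1)$.

If $\Delta/\Delta_*\to\infty$, then $\psi_+(x)\to-\infty$ and the relative error vanishes. Otherwise $\Delta/\Delta_*$ is bounded along a subsequence. Along it $\psi_-(x)$ is bounded below, so the relative error does not vanish under the coupling of Theorem 2. ∎
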